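# Sharp Input Thresholds for Finite Horizon Planning in Directed Networks of Coupled Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much input coupled agents must keep in reserve in order to plan without the product of their abstractions. We consider $N$ single integrators with linear consensus couplings, at most $\Delta$ neighbors each, a common input bound, and uniformly bounded initial coupling terms. Their individual tasks over a fixed horizon $[0,T]$ are assumed feasible, with a fixed positive margin, using a fraction $\lambda$ of the input bound. The plan may use the whole bound. If $\lambda\le 1/(1+2\Delta T)$, a plan is found in a number of communication rounds independent of $N$. If $\lambda\le 1/(1+2(\Delta-1)T)$, it is found in $O(N)$ operations on every graph. For sufficiently small margins both constants are optimal, already on directed acyclic graphs with timed reachability tasks. Above the first, deterministic algorithms need $\Omega(N)$ rounds. Above the second, the problem is NP-hard. The corresponding sharp thresholds are also obtained for globally Lipschitz couplings.

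## 1 Introduction

Finite abstractions turn high-level planning for continuous systems into graph search [1]. For interconnected agents, the abstraction can be built one agent at a time. Boskos and Dimarogonas [2], [3] do this for single integrators with coupling terms and bounded additive inputs. A fraction $\lambda$ of each input selects the agent's next cell. The remainder compensates for the uncertainty about its own position and the motion of its neighbors. The resulting models are deterministic and exist for every interconnection graph.

Synthesis, however, takes place in their product, whose size is exponential in the number of agents (see also [4]). The example in [3] avoids the product by planning along a tree in which every agent has at most one neighbor. Further graph structures with this benefit are proposed there as a research direction.

A common way around the product is to treat neighbors as disturbances. This is done with tubes around reference trajectories in distributed predictive control [5], and with assume-guarantee reasoning in symbolic control [6], [7]. In [6], each subsystem models some states of the others, and modeling more of them is shown to reduce conservatism. At the other extreme, an arbitrarily small robustness gap makes monolithic abstractions complete [8]. On the negative side, many control problems are NP-hard [9], and for general constraint satisfaction problems the graph yields tractability essentially only through bounded treewidth [10], [11]. These results leave open how much conservatism a scalable planner must accept.

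Here we keep the graph arbitrary and ask a different question about the parameter $\lambda$. In [3], any positive input reserve buys determinism. *How large a reserve buys tractable synthesis?* We assume that the tasks can be fulfilled with the fraction $\lambda$ of the input bound, and allow the planner the whole bound. This type of comparison is known in scheduling as resource augmentation [12]. For the consensus protocol with at most $\Delta$ neighbors per agent, bounded initial coupling terms, and a fixed small feasibility margin, the worst-case answer is as follows.

| Input fraction | Complexity of planning |
|---|---|
| $\lambda\le\frac1{1+2\Delta T}$ | $O(1)$ communication rounds |
| $\frac1{1+2\Delta T}<\lambda\le\frac1{1+2(\Delta-1)T}$ | $O(N)$ operations, but $\Omega(N)$ rounds |
| $\frac1{1+2(\Delta-1)T}<\lambda\le1$ | NP-hard |

The contributions are the following. 1) We construct reduced abstractions in which each agent retains only some of its neighbors, and we quantify the input fraction for which they are complete. Retaining no neighbor or one neighbor gives the two positive results (Theorem 2). 2) We prove that no planning method improves the first threshold (Theorem 3) and that, unless P = NP, none improves the second (Theorem 4). Under the Exponential Time Hypothesis, the cost jumps at the second threshold from linear to almost exponential in $N$. The lower bounds use directed acyclic graphs and tasks with two target regions, each a union of at most two boxes. 3) We obtain the same results for globally Lipschitz couplings, with thresholds expressed through the Lipschitz constants $L_1,L_2$ used in [3]. To our knowledge, no such thresholds were previously known.

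The reduced abstractions combine the tube idea of [5], the partial modeling of [6], and elimination on trees [10]. The hardness proof belongs to the theory of promise constraint satisfaction [13]. Its decoding step, which finds small distinguished label sets and excludes many disjoint ones, follows an idea of Brandts, Wrochna, and Živný [14]. Its consistency test is of the type used by Feige [15]. Our part is to realize these operations with the agents' dynamics while losing arbitrarily little input.

## 2 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm and $\|\mathbf x\|:=\max_i|x_i|$ for $\mathbf x=(x_1,\dots,x_N)\in\mathbb R^{Nn}$. For a signal on $[0,T]$, $\|\mathbf v\|_\infty$ is the essential supremum of $\|\mathbf v(t)\|$. Distances between curves are uniform distances on $[0,T]$.

Each agent $i\in\mathcal N:=\{1,\dots,N\}$ has a set of neighbors $\mathcal N_i\subset\mathcal N\setminus\{i\}$, whose states form the tuple $\mathbf x_{\mathcal N_i}$. The network is the directed graph with edges $(j,i)$, $j\in\mathcal N_i$.

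A *Label Cover* instance consists of a bipartite graph with sides $U,W$, finite alphabets $\Sigma,\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling $\varphi$ assigns elements of $\Sigma$ to $U$ and elements of $\Sigma'$ to $W$. It satisfies $e=(u,w)$ if $\pi_e(\varphi(u))=\varphi(w)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling. We use the following result of Moshkovitz and Raz [16, Theorem 11], in the form given in [17, Theorem 2.2].

**Theorem 1 (Hardness of Label Cover).** *For each $\beta>0$ there are a constant $D$ and a polynomial-time reduction from 3SAT formulas of size $p$ to Label Cover instances with $p^{1+o(1)}$ vertices, whose degrees and alphabet sizes are at most $D$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\beta$.*

The Exponential Time Hypothesis (ETH) implies that for no $c\in(0,1)$ can 3SAT formulas of size $p$ be decided in time $2^{O(p^{1-c})}$ [18].

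## 3 Problem Formulation

As in [3], the agents evolve according to

$$\dot x_i=f_i(x_i,\mathbf x_{\mathcal N_i})+v_i,\qquad x_i(0)=X_{i0}\in\mathbb R^n,\quad i\in\mathcal N. \tag{1}$$

The inputs are measurable and have a common bound, which we normalize to $\|\mathbf v\|_\infty\le1$. We write $f=(f_1,\dots,f_N)$ and $\mathbf X_0=(X_{10},\dots,X_{N0})$.

**Assumption 1 (Network Classes).** Every agent has at most $\Delta\ge1$ neighbors, $\|f(\mathbf X_0)\|\le M$, and the couplings belong to one of the following classes.

- **(C)** *Consensus:* $f_i=\sum_{j\in\mathcal N_i}(x_j-x_i)$.
- **(L)** *Lipschitz:* for given $L_1>0$, $L_2\ge0$, and all arguments,
$$|f_i(x_i,\mathbf x_{\mathcal N_i})-f_i(y_i,\mathbf y_{\mathcal N_i})|\le L_1|\mathbf x_{\mathcal N_i}-\mathbf y_{\mathcal N_i}|+L_2|x_i-y_i|.$$

To treat both classes together, for $m=0,\dots,\Delta$ let

$$\text{(C):}\ \ a:=-\Delta,\ \ \gamma_m:=m;\qquad\qquad\text{(L):}\ \ a:=L_2,\ \ \gamma_m:=L_1\sqrt m.$$

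Put $b:=\gamma_\Delta$, $\Lambda:=|a|+b$, $V:=(M+1)e^{\Lambda T}$, and

$$r(t):=\int_0^te^{(a+b)s}\,ds,\qquad \lambda_m:=\frac1{1+2\gamma_m r(T)}. \tag{2}$$

Thus $r(t)=t$ in class (C), and $r(t)=(e^{\Lambda t}-1)/\Lambda$ in class (L). The two thresholds will be $\lambda_\Delta$ and $\lambda_{\Delta-1}$. The next lemma, proved in the Appendix, explains the constants.

**Lemma 1 (Bounds Independent of the Network Size).** *Under Assumption 1, the following hold on $[0,T]$.*

*(i) $\|f(\mathbf x)-f(\mathbf y)\|\le\Lambda\|\mathbf x-\mathbf y\|$. Moving at most $m$ neighbors of $i$ by at most $s$ each changes $f_i$ by at most $\gamma_ms$.*

*(ii) If $\|\mathbf v\|_\infty\le1$, the solution of (1) satisfies $\|\dot{\mathbf x}\|_\infty\le V$.*

*(iii) Solutions $\mathbf x,\mathbf x'$ with inputs $\mathbf v,\mathbf v'$ satisfy $\|\mathbf x(t)-\mathbf x'(t)\|\le r(t)\|\mathbf v-\mathbf v'\|_\infty$.*

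The *task* of agent $i$ is an arbitrary set $\Theta_i$ of continuous curves $[0,T]\to\mathbb R^n$. A *two-stage task* is the timed reachability specification considered in [3]: visit a region $A(i)$ during one time window, and a region $B(i)$ during a later one.

**Definition 1 (Plans and Feasibility).** A *plan* is a solution of (1) with $\|\mathbf v\|_\infty\le1$ and $x_i\in\Theta_i$ for all $i$. For $\lambda\in(0,1]$ and $\varepsilon>0$, an instance is *$(\lambda,\varepsilon)$-feasible* if (1) has a solution with $\|\mathbf v\|_\infty\le\lambda$ such that, for each $i$, every continuous curve within $\varepsilon$ of $x_i$ belongs to $\Theta_i$.

The parameters $n,\Delta,T,M,L_1,L_2,\lambda,\varepsilon$ are fixed while $N$ grows, and implied constants may depend on them. An *operation* is an arithmetic operation or comparison, an evaluation of some $f_i$, or a test of whether a polygonal curve belongs to some $\Theta_i$. The hardness results refer to ordinary Turing machines. They use instances whose couplings and tasks come from a fixed finite list, so that an instance is a labeled graph.

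For distributed algorithms we use the model of [19]. Agent $i$ initially knows $f_i$, $X_{i0}$, and $\Theta_i$. In each *round* it exchanges arbitrary messages along its incoming and outgoing edges. At the end it outputs its own trajectory.

**Problem Formulation.** *Determine the values of $\lambda$ for which, for every $\varepsilon>0$, a plan for each $(\lambda,\varepsilon)$-feasible instance can be found (i) in a number of rounds independent of $N$, and (ii) in time polynomial in $N$.*

## 4 Reduced Decentralized Abstractions

In this section we derive discrete agent models that depend on the choices of only some neighbors. The other neighbors are placed on the zero-input trajectory, and their deviation from it is paid for out of the input reserve.

### 4.1 Individual Reduced Models

Fix $m\in\{0,\dots,\Delta\}$ and sets $\mathcal K_i\subset\mathcal N_i$ of *retained* neighbors such that each $\mathcal N_i\setminus\mathcal K_i$ has at most $m$ elements. Given a slack $\sigma\in(0,1)$, let

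$$\rho:=\lambda_mr(T),\qquad\eta:=\frac{\sigma\lambda_m}{4b},\qquad\text{so that}\quad\lambda_m+2\gamma_m\rho=1. \tag{3}$$

Choose a finite set $\mathcal G_i$ of curves, called *guides*, such that every $V$-Lipschitz curve starting at $X_{i0}$ is within $\eta/2$ of a guide. Polygonal curves on a sufficiently fine space-time grid have this property. Their number $P$ depends only on $n,V,T,\eta$.

Next, select a time step $\delta t=T/\ell\le1$, with $\ell\in\mathbb N$, such that

$$\delta t\le\eta,\qquad(1+Ve^{\Lambda T})\delta t\le\sigma\rho,\qquad(1+\Lambda+2\Lambda V)\delta t\le\sigma\lambda_m/2, \tag{4}$$

and put $t_k:=k\delta t$. The cells of agent $i$ are the half-open cubes of side $\delta t^2/n$ centered at the reference points $Z_i:=X_{i0}+(\delta t^2/n)\mathbb Z^n$. Every point is within $\delta t^2/2$ of the reference point of its cell. Finally, define the *nominal states*

$$\bar{\mathbf z}^0:=\mathbf X_0,\qquad\bar{\mathbf z}^{k+1}:=\bar{\mathbf z}^k+\delta t\,f(\bar{\mathbf z}^k). \tag{5}$$

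**Definition 2 (Reduced Transition Systems).** Consider guides $\omega_j\in\mathcal G_j$ for $j\in\mathcal K_i\cup\{i\}$. Let $\hat{\mathbf z}_i^k$ be the tuple whose entry for $j\in\mathcal N_i$ is $\omega_j(t_k)$ if $j\in\mathcal K_i$, and $\bar z_j^k$ otherwise. The states of the transition system $TS_i$ are the pairs $(k,z)\in\{0,\dots,\ell\}\times Z_i$ with

$$|z-\bar z_i^k|\le\rho,\qquad|z-\omega_i(t_k)|\le\eta. \tag{6}$$

There is a transition between the states $(k,z)$ and $(k+1,z')$ iff

$$\Big|\frac{z'-z}{\delta t}-f_i(z,\hat{\mathbf z}_i^k)\Big|\le1-\gamma_m\rho-b\eta-\Lambda V\delta t. \tag{7}$$

A *path* is a sequence of $\ell$ transitions starting at $(0,X_{i0})$. We identify it with the polygonal curve that visits its reference points at the times $t_k$, and call it *satisfying* if this curve belongs to $\Theta_i$.

### 4.2 Correctness and Completeness

We first show that, once the guides are fixed, the agents can choose their paths independently.

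**Proposition 1 (Correctness).** *Select a guide for every agent, and any path $y_i$ in each of the resulting systems $TS_i$. Then $\mathbf y=(y_1,\dots,y_N)$ solves (1) for an input with $\|\mathbf v\|_\infty\le1$.*

*Proof.* Let $\mathbf z^k:=\mathbf y(t_k)$. By (6), a retained neighbor of $i$ is within $\eta$ of its entry in $\hat{\mathbf z}_i^k$, and any other neighbor is within $\rho$ of its entry. Lemma 1(i) gives

$$|f_i(z_i^k,\mathbf z^k_{\mathcal N_i})-f_i(z_i^k,\hat{\mathbf z}_i^k)|\le\gamma_m\rho+b\eta. \tag{8}$$

Hence, by (7), the velocity $\mathbf u^k:=(\mathbf z^{k+1}-\mathbf z^k)/\delta t$ satisfies

$$\|\mathbf u^k-f(\mathbf z^k)\|\le1-\Lambda V\delta t.$$

In particular, $\|\mathbf u^k\|\le M+1+\Lambda\delta t\sum_{q<k}\|\mathbf u^q\|$, and induction yields $\|\mathbf u^k\|\le(M+1)(1+\Lambda\delta t)^k\le V$.

On $[t_k,t_{k+1})$, the curve $\mathbf y$ is generated by the decentralized feedback $\mathbf v=\mathbf u^k-f(\mathbf y)$. Its norm is at most $1-\Lambda V\delta t+\Lambda\|\mathbf y(t)-\mathbf z^k\|\le1$. ∎

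**Proposition 2 (Completeness).** *Let $\mathbf x$ solve (1) with $\|\mathbf v\|_\infty\le(1-\sigma)\lambda_m$. Then there is a choice of guides for which each $TS_i$ has a path within $(V+1)\delta t$ of $x_i$.*

*Proof.* By Lemma 1(ii), we can choose $\omega_i$ within $\eta/2$ of $x_i$. Let $z_i^k$ be the reference point of the cell containing $x_i(t_k)$. Then $z_i^0=X_{i0}$, and the second inequality in (6) follows from (4).

Let $\bar{\mathbf x}$ be the zero-input solution and $d_k:=\|\bar{\mathbf z}^k-\bar{\mathbf x}(t_k)\|$. Then $d_0=0$ and $d_{k+1}\le(1+\Lambda\delta t)d_k+\Lambda V\delta t^2$, so that $d_k\le Ve^{\Lambda T}\delta t$. By Lemma 1(iii) and (4),

$$|z_i^k-\bar z_i^k|\le\delta t+(1-\sigma)\rho+Ve^{\Lambda T}\delta t\le\rho.$$

Thus (6) holds for all agents, and therefore so does (8).

On $[t_k,t_{k+1}]$ we have $\|\mathbf x(t)-\mathbf z^k\|\le(V+1)\delta t$. Integrating (1) over this interval gives

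$$\Big\|\frac{\mathbf z^{k+1}-\mathbf z^k}{\delta t}-f(\mathbf z^k)\Big\|\le\delta t+(1-\sigma)\lambda_m+\Lambda(V+1)\delta t.$$

In view of (8), condition (7) holds provided that

$$(1-\sigma)\lambda_m+2\gamma_m\rho+2b\eta+(1+\Lambda+2\Lambda V)\delta t\le1.$$

This follows from (3) and (4). Finally, for $t\in[t_k,t_{k+1}]$, both $z_i^k$ and $z_i^{k+1}$ are within $(V+1)\delta t$ of $x_i(t)$, and so is every point between them. ∎

### 4.3 Control Synthesis

Consider a $(\lambda,\varepsilon)$-feasible instance with $\lambda\le\lambda_m$. A plan is obtained as follows.

*Step 1.* If $\lambda<\lambda_m$, set $\sigma:=1-\lambda/\lambda_m$. If $\lambda=\lambda_m$, set $\sigma:=\min\{1/2,\varepsilon/(2r(T))\}$. Choose $\delta t$ satisfying (4) and $(V+1)\delta t\le\varepsilon/2$.

*Step 2.* Compute the nominal states (5).

*Step 3.* For each agent $i$ and each choice of guides for $\mathcal K_i\cup\{i\}$, search $TS_i$ for a satisfying path. Call the choice *admissible for $i$* if one exists.

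*Step 4.* Find a choice of guides that is admissible for all agents, and output the corresponding satisfying paths.

**Theorem 2 (Sufficient Input Reserves).** *Let Assumption 1 hold and fix $\varepsilon>0$. A plan for every $(\lambda,\varepsilon)$-feasible instance can be found*

*(i) in $O(1)$ rounds with $O(1)$ operations per agent, if $\lambda\le\lambda_\Delta$;*

*(ii) in $O(N)$ operations, if $\lambda\le\lambda_{\Delta-1}$;*

*(iii) in $2^{O(N)}$ operations, for any $\lambda\le1$.*

*Proof.* By Proposition 1, any output of Step 4 is a plan. To see that an output exists, take the solution provided by Definition 1. If $\lambda=\lambda_m$, multiply its input by $1-\sigma$, which moves the solution by at most $\varepsilon/2$ by Lemma 1(iii). In either case Proposition 2 applies. It gives paths within $\varepsilon$ of the original solution, and these are satisfying.

Step 2 takes $\ell$ rounds. The numbers of guides and of paths of each agent are bounded independently of $N$, so Steps 2 and 3 take $O(1)$ operations per agent. It remains to implement Step 4.

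For (i), take $m=\Delta$ and $\mathcal K_i=\emptyset$. Each agent then chooses its guide alone. For (iii), take $m=0$ and $\mathcal K_i=\mathcal N_i$, note that $\lambda_0=1$, and try all $P^N$ choices.

For (ii), take $m=\Delta-1$ and let every agent with neighbors retain exactly one. Start with the full list of guides for each agent, and repeatedly remove an agent $i$ that no remaining agent retains. If $\mathcal K_i=\{j\}$, delete from the list of $j$ every guide that forms no admissible pair with a guide in the list of $i$. If $\mathcal K_i=\emptyset$, choose an admissible guide from the list of $i$. These removals preserve solvability.

When no removal is possible, every remaining agent is retained by at least one remaining agent and retains at most one. The remaining agents therefore form disjoint cycles. On each cycle, fix the guide of one agent in each of at most $P$ ways, and apply the same elimination to the resulting chain. Then assign guides to the removed agents in reverse order. The total cost is $O(NP^3)$. ∎

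**Remark 1.** For fixed $\lambda<\lambda_{\Delta-1}$, the number $P$ does not depend on $\varepsilon$, and $\delta t$ can be taken proportional to $\varepsilon$. For two-stage tasks with boundedly many boxes, Step 3 is a reachability search in $TS_i$ with two extra bits recording the completed stages. The cost is then linear in $N$ and polynomial in $1/\varepsilon$. The number $P$, however, grows exponentially in $1/\sigma$ as $\lambda$ approaches the threshold.

## 5 Sharpness of the Thresholds

We now show that the conditions in Theorem 2(i) and (ii) cannot be relaxed. The lower bounds concern the continuous system, so they hold whether or not the planner uses an abstraction. Put

$$R:=b\,r(T),\qquad\kappa:=\gamma_{\Delta-1}/\gamma_\Delta,$$

so that $1/\lambda_\Delta=1+2R$ and $1/\lambda_{\Delta-1}=1+2\kappa R$.

### 5.1 Level Networks

Our instances use scalar agents starting at the origin. The extension to $n>1$ is included in the proof of Lemma 2. The couplings have the form

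$$f_i=ax_i+b\,\Phi_i(\mathbf x_{\mathcal N_i}),\qquad\Phi_i\in\{\Phi^0,\Phi^+,\Phi^-\}, \tag{9}$$

where $\Phi^0$ is the arithmetic mean on $\mathbb R^\Delta$. In class (C) we take $\Phi^\pm:=\Phi^0$, so that (9) is the consensus protocol. In class (L), for $\Delta\ge2$, we take

$$\Phi^+(y):=\frac1{\sqrt{\Delta(\Delta-1)}}\max_q\sum_{s\ne q}y_s,\qquad\Phi^-(y):=-\Phi^+(-y).$$

Here $b\Phi^0$ is a linear functional of norm $L_1$, and $b\Phi^+$ is a maximum of such functionals. Hence (9) belongs to class (L). The functions $\Phi^\pm$ will not be needed when $\Delta=1$.

In both classes, the three functions are symmetric, nondecreasing, positively homogeneous, and bounded in modulus by $\max_s|y_s|$. Moreover, $\Phi^-(y)=-\Phi^+(-y)$ and

$$\Phi^+(-1,1,\dots,1)-\Phi^+(-1,\dots,-1)=2\kappa. \tag{10}$$

**Definition 3 (Level Networks).** A *level network* is an acyclic network in which each agent has a *menu* $C_i\subset[-1,1]$ of one or two *levels*. An agent is either a *root*, with no neighbors, $f_i=0$, and $C_i=\{0\}$, or it has exactly $\Delta$ neighbors and a coupling (9). A *selection* is a choice of $c_i\in C_i$ for all $i$. The *effort* of an agent other than a root is

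$$E_i:=(1+R)c_i-R\,\Phi_i(\mathbf c_{\mathcal N_i}). \tag{11}$$

The *cost* of the selection is the largest of the numbers $|E_i|$.

The level $c_i$ stands for the trajectory $\lambda c_ir(t)$, and $\lambda E_i$ is the input that this trajectory requires at time $T$. The next lemma, proved in the Appendix, shows that two-stage tasks can enforce this interpretation.

**Lemma 2 (Realization by Tasks).** *Let $\lambda\in(0,1]$, $\alpha>1/\lambda$, and let $\mathcal C\subset[-1,1]$ be finite. There exist $\varepsilon_0>0$ and, for each menu contained in $\mathcal C$, a two-stage task whose regions are unions of at most two boxes, such that the following hold for every level network with levels in $\mathcal C$.*

*(i) If some selection has cost at most $1$, the instance is $(\lambda,\varepsilon)$-feasible for all $\varepsilon\le\varepsilon_0$.*

*(ii) Given a plan, let $c_i$ be the element of $C_i$ nearest to $x_i(T)/(\lambda r(T))$. This selection has cost less than $\alpha$.*

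To obtain the exact constants, signals must travel at levels close to $\pm1$. The following device restores a weakened signal. Fix $\theta\in(0,1)$ and an integer $K$ with $2(R/(1+R))^K\le1-\theta$, and define

$$F(c):=\min\Big\{\theta,\frac{1+Rc}{1+R}\Big\},\qquad c\in[-\theta,\theta].$$

**Definition 4 (Amplifiers and Switches).** Given $-\theta\le c_0^-\le c_0^+\le\theta$, let $c_{k+1}^+:=F(c_k^+)$ and $c_{k+1}^-:=-F(-c_k^-)$. An *amplifier* has layers $0,\dots,H$ of $\Delta$ agents each, where $H\ge K$, and $H=K$ unless stated otherwise. The agents of layer $k$ have menu $\{c_k^-,c_k^+\}$ and are called *low* or *high* according to the selected level. For $k\ge1$, they use $\Phi^0$ and have all of layer $k-1$ as neighbors. One agent of the last layer is the *output*. A *switch* is an amplifier with $c_0^\pm=0$ whose layer $0$ consists of roots.

**Lemma 3 (Amplifier Properties).** *In an amplifier, $c_k^\pm=\pm\theta$ for $k\ge K$. Furthermore, the following hold.*

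*(i) If all agents are high, or all are low, then $|E_i|\le1$ in the layers $k\ge1$.*

*(ii) If all of layer $k$ is low and an agent $i$ of layer $k+1$ is high, or vice versa, then*
$$|E_i|\ge\theta+R(c_k^+-c_k^-)\ge\theta+R(c_0^+-c_0^-).$$

The proof is in the Appendix.

### 5.2 The Communication Threshold

**Theorem 3 (Necessity of Global Communication).** *Consider either class in Assumption 1 and let $\lambda_\Delta<\lambda\le1$. For all sufficiently small $\varepsilon>0$, every deterministic algorithm that finds plans for all $(\lambda,\varepsilon)$-feasible instances needs $\Omega(N)$ rounds in the worst case. This holds for acyclic networks known to all agents, with $\mathbf X_0=0$ and two-stage tasks whose regions are unions of at most two boxes.*

*Proof.* Choose $\theta<1$ with $\alpha:=\theta(1+2R)>1/\lambda$. Take a switch with $H=K+q$, $q\ge1$, so that $N=\Delta(K+q+1)$. Form two level networks by restricting all menus in layer $K$ to $\{\theta\}$ and to $\{-\theta\}$, respectively. Assign tasks by Lemma 2, noting that the set of levels does not depend on $q$. By Lemmas 2(i) and 3(i), both instances are $(\lambda,\varepsilon)$-feasible.

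By Lemma 2(ii), a plan determines a selection of cost less than $\alpha$. For $k\ge K$, the first bound in Lemma 3(ii) equals $\theta+2R\theta=\alpha$. By induction, all layers after layer $K$ therefore have the same level as layer $K$.

Consequently, the output agent must produce different trajectories in the two instances. The instances differ only in layer $K$, which is at distance $q$ from this agent. Hence at least $q=N/\Delta-K-1$ rounds are required. Other values of $N$ are covered by adding isolated roots. ∎

### 5.3 The Computational Threshold

Let $\Delta\ge2$ and $\lambda_{\Delta-1}<\lambda\le1$, and choose $\theta<1$ with

$$\alpha:=\theta(1+2\kappa R)>1/\lambda. \tag{12}$$

Set

$$\phi_0:=\Phi^+(-\theta,\dots,-\theta),\quad\phi_1:=\Phi^+(-\theta,\theta,\dots,\theta),\quad\phi_2:=\Phi^+(\theta,\dots,\theta).$$

These numbers lie in $[-\theta,\theta]$. By (10) and monotonicity,

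$$\phi_2\ge\phi_1=\phi_0+2\kappa\theta. \tag{13}$$

**Definition 5 (Gates and Checkers).** Both devices have as *arguments* the outputs of $\Delta$ distinct amplifiers. A *gate* is an amplifier with

$$c_0^-:=\frac{-\theta+R\phi_0}{1+R},\qquad c_0^+:=\frac{\theta+R\phi_1}{1+R},$$

in which each agent of layer $0$ uses $\Phi^+$ and has the arguments as its neighbors. A *checker* is a single agent that uses $\Phi^-$, has the arguments as its neighbors, and has menu $\{-(\theta+R\phi_s)/(1+R):s=1,2\}$.

All these levels lie in $[-\theta,\theta]$. Since $\kappa\le1$, in a gate we have

$$c_0^+-c_0^-=\frac{2\theta+2\kappa\theta R}{1+R}\ge2\kappa\theta. \tag{14}$$

**Lemma 4 (Gate and Checker Properties).**

*(i) If all arguments of a gate are low, its agents can all be low with $|E_i|\le1$. If exactly one argument is low, they can all be high with $|E_i|\le1$. A checker with at most one high argument has a level with $|E_i|\le1$.*

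*(ii) In a selection of cost less than $\alpha$, every gate with a high output has a high argument, and every checker has a low argument.*

*Proof.* In the two cases of (i) concerning a gate, the efforts in layer $0$ are $-\theta$ and $\theta$ by (11). Lemma 3(i) covers the other layers. For a checker, $\Phi^-$ equals $-\phi_1$ when exactly one argument is high and $-\phi_2$ when none is. The corresponding level has effort $-\theta$.

For (ii), suppose that all arguments of a gate are low. By (13), a high agent in layer $0$ would have effort $\theta+R(\phi_1-\phi_0)=\alpha$, so layer $0$ is low. By Lemma 3(ii) and (14), a high agent following a low layer would have $|E_i|\ge\alpha$. Hence every layer is low, including the output.

Finally, if all arguments of a checker are high, then $\Phi^-=-\phi_0$. Its effort is then $-\theta-R(\phi_s-\phi_0)\le-\alpha$ for both $s=1,2$. ∎

**Theorem 4 (Hardness of Planning).** *Consider either class in Assumption 1 with $\Delta\ge2$, and let $\lambda_{\Delta-1}<\lambda\le1$. For all sufficiently small $\varepsilon>0$, it is NP-hard to distinguish $(\lambda,\varepsilon)$-feasible instances from instances with no plan. Under ETH, this cannot be done in time $2^{O(N^{1-c})}$ for any $c\in(0,1)$. Both statements hold for acyclic networks with $\mathbf X_0=0$ and two-stage tasks whose regions are unions of at most two boxes.*

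*Proof.* Apply Theorem 1 with $\beta=\Delta^{-3}$ to a formula of size $p$.

To allow for parallel edges, let $\Sigma_u$, $u\in U$, be the set of labels on which the maps of any two parallel edges at $u$ agree. A labeling that satisfies all edges has $\varphi(u)\in\Sigma_u$. If some $\Sigma_u$ is empty, the formula is therefore unsatisfiable. In this case we return a checker attached to $\Delta$ switches whose outputs have menu $\{\theta\}$, which has no plan by Lemmas 2(ii) and 4(ii). Otherwise, each adjacent pair $u,w$ has a well defined map $\pi_{uw}$ on $\Sigma_u$.

*Construction.* For every $u\in U$ and nonempty $J\subset\Sigma_u$, introduce an amplifier $[u,J]$.

- If $J$ has fewer than $\Delta$ elements, $[u,J]$ is a switch.
- Otherwise, fix a partition of $J$ into nonempty sets $J_1,\dots,J_\Delta$. Then $[u,J]$ is a gate whose arguments are the outputs of $[u,J\setminus J_1],\dots,[u,J\setminus J_\Delta]$.

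Restrict the menu of the output of $[u,\Sigma_u]$ to $\{\theta\}$.

Next, for each $w\in W$, consider every collection of $\Delta$ switches $[u_s,I_s]$, $s=1,\dots,\Delta$, such that each $u_s$ is adjacent to $w$ and the sets $\pi_{u_sw}(I_s)$ are pairwise disjoint. Attach a checker to the outputs of each such collection.

The result is a level network whose levels lie in a finite set independent of the formula. Assign tasks by Lemma 2 with $\alpha$ from (12). Each vertex of the Label Cover instance contributes a bounded number of agents. Hence $N\le p^{1+o(1)}$ and the construction takes polynomial time.

*Satisfiable formulas.* Let $\varphi$ satisfy all edges. Set all agents of $[u,J]$ high if $\varphi(u)\in J$, and low otherwise. This respects the restricted menus.

Consider a gate $[u,J]$. If $\varphi(u)\notin J$, all its arguments are low. If $\varphi(u)\in J$, then $\varphi(u)$ lies in exactly one $J_s$, so exactly one argument is low.

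For a checker at $w$, a high argument $[u_s,I_s]$ implies $\varphi(w)\in\pi_{u_sw}(I_s)$. By disjointness, at most one argument is high. By Lemmas 3(i) and 4(i), we obtain a selection of cost at most $1$. The instance is $(\lambda,\varepsilon)$-feasible by Lemma 2(i).

*Instances with a plan.* Suppose that a plan exists. By Lemma 2(ii), there is a selection of cost less than $\alpha$. For each $u$, the output of $[u,\Sigma_u]$ is high. Repeated application of Lemma 4(ii) leads through strictly smaller sets to a switch $[u,I_u]$ with a high output. The set $I_u$ is nonempty and has at most $\Delta-1$ elements.

Fix $w\in W$ and consider the nonempty sets $\pi_{uw}(I_u)$ for $u$ adjacent to $w$. No $\Delta$ of them are pairwise disjoint, since otherwise some checker would have only high arguments. Let $I_w'$ be the union of a maximal pairwise disjoint subfamily. It has at most $(\Delta-1)^2$ elements and, by maximality, meets every $\pi_{uw}(I_u)$.

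Choose $\varphi(u)\in I_u$ and $\varphi(w)\in I_w'$ uniformly and independently. Each edge is satisfied with probability at least $(\Delta-1)^{-3}>\beta$. The value thus exceeds $\beta$, so the formula is satisfiable.

This proves NP-hardness. Since $N\le p^{1+o(1)}$, an algorithm with running time $2^{O(N^{1-c})}$ would decide 3SAT in time $2^{O(p^{1-c/2})}$, contradicting ETH. ∎

**Remark 2.** Theorems 2 and 4 also give a rule for selecting the horizon. For consensus networks with $\Delta\ge2$ and given $\lambda$, planning takes $O(N)$ operations when

$$T\le\frac{1-\lambda}{2\lambda(\Delta-1)}.$$

For every longer horizon it is NP-hard, provided that the margin is sufficiently small.

## 6 Example

In the five-agent example of [3], each agent has at most one neighbor. For $\Delta=1$ we have $\lambda_{\Delta-1}=1$, so Theorem 2(ii) applies without any reserve. This remains true for arbitrarily large networks of that kind, including those with cycles.

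A second neighbor changes the situation. Consider scalar consensus with $\Delta=2$ and $T=1$, for which the thresholds are $1/5$ and $1/3$. Take $\lambda=1/2$ and $\theta=3/4$. Then $R=2$, $\kappa=1/2$, and $\alpha=9/4>1/\lambda$. The outputs of the amplifiers follow the trajectories $\pm3t/8$, and a high agent in layer $0$ of a gate follows $t/8$.

If one neighbor of this agent is high and the other is low, it needs the input $1/8+t/4\le3/8$, which is below $\lambda$. If both are low, it needs $1/8+t$, which exceeds the full input bound near $t=1$. Thus doubling the available input does not allow the agent to ignore its neighbors' choices. The following layers raise the high level from $1/4$ through $1/2$ and $2/3$ to $3/4$, after which the signal can enter another gate.

## 7 Conclusions and Future Work

For consensus and globally Lipschitz networks with bounded numbers of neighbors, we determined the worst-case input reserve required for local planning and for polynomial-time planning over a finite horizon. The first threshold is attained by compensating for all neighbors. The second is attained by coordinating with one neighbor and compensating for the rest.

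The positive results hold for all graphs and individual tasks within these classes. The lower bounds use directed graphs, nonconvex regions, and two closely spaced deadlines. We do not determine the thresholds for undirected graphs, for a single deadline, or for convex regions, and they may be larger in these cases.

## Appendix

This appendix contains the proofs of Lemmas 1, 2, and 3.

**Proof of Lemma 1.** Part (i) follows directly from Assumption 1. For (ii), part (i) gives $\|\dot{\mathbf x}(t)\|\le M+1+\Lambda\int_0^t\|\dot{\mathbf x}(s)\|\,ds$ almost everywhere, and Grönwall's inequality applies.

For (iii), put $d(t):=\|\mathbf x(t)-\mathbf x'(t)\|$. In class (L),

$$d(t)\le t\|\mathbf v-\mathbf v'\|_\infty+\Lambda\int_0^td(s)\,ds,$$

and Grönwall's inequality gives the claim because $\Lambda=a+b$. In class (C), with $\mathcal L$ the graph Laplacian,

$$\mathbf x(t)-\mathbf x'(t)=\int_0^t\big(e^{-\mathcal L(t-s)}\otimes I_n\big)\big(\mathbf v(s)-\mathbf v'(s)\big)\,ds.$$

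The matrices $e^{-\mathcal L(t-s)}$ are row stochastic, so $d(t)\le t\|\mathbf v-\mathbf v'\|_\infty$. ∎

**Proof of Lemma 2.** Let $h\in(0,1)$ be small, with $h+h^2<T$. The task of an agent with menu $C_i$ is to visit

$$A(i):=\lambda r(T-h)C_i+[-h^2,h^2]\quad\text{during }[T-h-h^2,\,T-h],$$

$$B(i):=\lambda r(T)C_i+[-h^2,h^2]\quad\text{during }[T-h^2,\,T].$$

Set $\varepsilon_0:=h^2$.

For (i), let $x_i(t):=\lambda c_ir(t)$. Roots need zero input. Since $\dot r=(a+b)r+1$ and $\Phi_i$ is positively homogeneous, every other agent needs

$$v_i(t)=\lambda\big[c_i+b\,r(t)\big(c_i-\Phi_i(\mathbf c_{\mathcal N_i})\big)\big]=\lambda\Big[\Big(1-\frac{r(t)}{r(T)}\Big)c_i+\frac{r(t)}{r(T)}E_i\Big].$$

This has modulus at most $\lambda$, because $r$ increases from $0$ and $|c_i|,|E_i|\le1$. Any curve within $h^2$ of $x_i$ lies in $A(i)$ at time $T-h$ and in $B(i)$ at time $T$. This proves (i).

For (ii), consider any plan. Below, the implied constants and the required smallness of $h$ depend only on $a,b,T,V,\lambda,\alpha$, and $\mathcal C$. By the tasks and Lemma 1(ii), there are $c_i,c_i'\in C_i$ with

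$$x_i(T)=\lambda r(T)c_i+O(h^2),\qquad x_i(T-h)=\lambda r(T-h)c_i'+O(h^2).$$

Since $|x_i(T)-x_i(T-h)|\le Vh$, we have $c_i-c_i'=O(h)$. As $\mathcal C$ is finite, for small $h$ it follows that $c_i'=c_i$, and that $c_i$ is the level specified in the statement. Consequently,

$$\frac{x_i(T)-x_i(T-h)}h=\lambda c_i\dot r(T)+O(h).$$

Also, $x_j(t)=\lambda r(T)c_j+O(h)$ on $[T-h,T]$ for every $j$. Averaging (1) over this interval and using Lemma 1(i), we obtain for every agent other than a root

$$\frac1h\int_{T-h}^Tv_i(t)\,dt=\lambda\big[c_i\dot r(T)-a\,r(T)c_i-b\,r(T)\Phi_i(\mathbf c_{\mathcal N_i})\big]+O(h)=\lambda E_i+O(h).$$

The left-hand side has modulus at most $1$. Hence $|E_i|\le(1+O(h))/\lambda<\alpha$ for small $h$.

For $n>1$, replace each region by its product with $[-1,1]^{n-1}$. In class (C), keep the consensus coupling. In class (L), apply (9) to the first coordinates and set the other components of $f_i$ to zero. Part (i) then holds with all other coordinates zero, and part (ii) holds for the first coordinates of any plan. ∎

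**Proof of Lemma 3.** For $c\in[-\theta,\theta]$, we have $c\le F(c)\le\theta$ and

$$(1+R)F(c)-Rc=\min\{\theta+R(\theta-c),\,1\}\in[\theta,1]. \tag{15}$$

Thus $c_k^+$ is nondecreasing and $c_k^-$ is nonincreasing. Moreover,

$$1-F(c)=\max\Big\{1-\theta,\ \frac R{1+R}(1-c)\Big\},$$

so the choice of $K$ gives $c_k^+=\theta$ for $k\ge K$. By symmetry, $c_k^-=-\theta$ for $k\ge K$.

By (15), a high agent following a high layer has effort in $[\theta,1]$. Likewise, a low agent following a low layer has effort in $[-1,-\theta]$. This proves (i).

A high agent following a low layer $k$ has effort

$$(1+R)c_{k+1}^+-Rc_k^-=\big[(1+R)F(c_k^+)-Rc_k^+\big]+R(c_k^+-c_k^-)\ge\theta+R(c_k^+-c_k^-).$$

The opposite case is symmetric. The last inequality in (ii) follows from the monotonicity of $c_k^\pm$. ∎
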